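# AN EXACT CRITERION FOR THE STRONG CONSISTENCY OF HIGHEST POSTERIOR MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

We study almost sure consistency of the highest posterior model and the median model under a normal spike and slab hierarchy. The covariates are nonrandom, the true model is fixed, and the variance is replaced by a strongly consistent estimator. Let the smallest eigenvalue $\lambda_n$ of $\mathbf X'\mathbf X$ diverge, and let the number of predictors be at most $\kappa(\log\lambda_n)$ for a nondecreasing doubling function $\kappa$. Let $T$ bound the conditional tails of the squares of the martingale difference errors. If $\int_1^\infty\kappa(t)\sup_{r\ge t}\{rT(r)\}\,dt/t<\infty$, both procedures eventually select the true model, except at coefficient vectors in a set of Hausdorff codimension at least one. No bound on the condition number of the design is needed. The criterion is exact: if it fails for the tail envelope of a family of centered laws with a common variance, both procedures overfit infinitely often for some asymptotically orthogonal design and some independent errors from that family. With a fixed number of predictors we also find the almost sure leading terms of the log posterior odds of the true model against every other model.

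## 1. INTRODUCTION

A posterior distribution over regression models is usually reported through a single model. The common choices are the highest posterior model and the median model of Barbieri and Berger (2004). For either choice it is natural to ask whether, as data accumulate, the reported model settles on the true one and stays there.

Dey, Ishwaran, and Rao (2008, Thm. 2), hereafter DIR, studied this question for spike and slab priors. They assumed a fixed number of predictors, $\mathbf X'\mathbf X=n\mathbf I$, negligible rows, and independent errors with bounded fourth moments. They showed that both procedures are consistent and described how the posterior ranks the incorrect models. Their consistency statement is phrased almost surely, but their argument establishes convergence in probability. Appendix B shows that the distinction matters.

This paper determines when the almost sure statement holds. We consider

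$$Y_i=\mathbf x_i'\boldsymbol\beta_0+\varepsilon_i,\qquad i=1,2,\ldots,\tag{1}$$

with nonrandom covariates. The number of candidate predictors may grow, and the design may be arbitrarily ill-conditioned.

In fixed dimension, sufficient conditions for strong consistency of information criteria were given by Rao and Wu (1989), Pötscher (1989), Wei (1992), and Lai and Lee (1997). Wei's Fisher information criterion, which has a log determinant penalty, is closest to our procedure. The last three papers allow stochastic regressors, which we do not. For growing dimension, Shang and Clayton (2011) proved posterior model consistency, including an almost sure version, under normal errors and eigenvalue conditions. Narisetty and He (2014) and Castillo, Schmidt-Hieber, and van der Vaart (2015) allow far more predictors than we do, with light-tailed errors and convergence in probability. Kim, Kwon, and Choi (2012) relate the error tails to the admissible dimension, again through sufficient conditions for convergence in probability.

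On the estimation side, Lai, Robbins, and Wei (1979) showed that in fixed dimension least squares is strongly consistent as soon as the smallest eigenvalue diverges. Their rate contains a factor $(\log)^{1+\delta}$, which just exceeds the penalty supplied by a Bayes factor. Weighted sums at this logarithmic boundary were treated under an $\varepsilon^2\log|\varepsilon|$ moment by Sung (2011), and a related moment occurs in Jamison, Orey, and Pruitt (1965). We know of no earlier necessary and sufficient tail condition for the problem considered here.

### 1.1. Main Results

The following hold under the standing assumptions of Sections 2 and 3.

1. One integral condition, linking the error tails to the number of predictors, rules out overfitting almost surely in every design whose smallest eigenvalue diverges (Theorem 1).
2. Under the same condition, underfitting is ruled out except on a set of coefficient vectors of codimension at least one. This bound is attained. There are no exceptions if the logarithms of the norms of the true predictors grow more slowly than the smallest eigenvalue.
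3. The condition is necessary for consistency over all designs, and even over asymptotically orthogonal designs with negligible rows (Theorem 2).
4. In fixed dimension, the rankings found by DIR extend to nonorthogonal designs, and an explicit index separates consistency from inconsistency at a given $\boldsymbol\beta_0$ (Theorem 3).

### 1.2. The Effect of the Error Tails on Model Selection

Table 1 evaluates the criterion in several cases. The first row is the error assumption of DIR. It supports almost $\log\lambda_n$ predictors, but not $\log\lambda_n$. The fourth row shows that a finite variance is insufficient even for independent and identically distributed (i.i.d.) errors and two predictors.

**Table 1.** When Theorem 1 holds for all designs and all errors of the stated type. Errors have mean zero and variance $\sigma^2$, $M$ is a large constant, and $c\ge0$. See Appendix B.

| Errors | Number of predictors | Exact condition |
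|---|---|---|
| Independent, $\mathbb E\varepsilon_i^4\le M$ | $O((\log\lambda_n)^c)$ | $c<1$ |
| Independent, $\mathbb E\lvert\varepsilon_i\rvert^p\le M$, $p>2$ | $O((\log\lambda_n)^c)$ | $c<p/2-1$ |
| Independent, $\mathbb E\varepsilon_i^2(\log^+\lvert\varepsilon_i\rvert)^c\le M$ | fixed | $c>1$ |
| I.i.d., $\mathbb E\varepsilon^2(\log^+\lvert\varepsilon\rvert)^c<\infty$ | fixed | $c\ge1$ |
| I.i.d., $r\,\mathbb P\{\varepsilon^2>r\}$ eventually nonincreasing | $\le\kappa(\log\lambda_n)$ | $\mathbb E\varepsilon^2\kappa(1+\varepsilon^2)<\infty$ |

### 1.3. Organization of the Paper

Sections 2 and 3 give the assumptions and the hierarchy. Section 4 presents the criterion and its converse, and Section 5 ranks the models in fixed dimension. Section 6 discusses the scope of the results. Proofs are in Appendix A, and complements are in Appendix B.

## 2. NOTATION

The covariates form one nonrandom array $\{x_{i,k}:i,k\ge1\}$, padded with zero columns if necessary. At sample size $n$, the design $\mathbf X$ consists of the first $n$ rows and first $K_n$ columns. Put $\mathbf G=\mathbf X'\mathbf X$ and $\lambda_n=\lambda_{\min}(\mathbf G)$. Dependence on $n$ is often suppressed.

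A model is a set $\alpha\subseteq\{1,\ldots,K_n\}$. We write $\mathbf X_\alpha$ for its columns, $\mathbf P_\alpha$ for the projection onto their span, $\mathbf G_\alpha=\mathbf X_\alpha'\mathbf X_\alpha$, and $\ell(\alpha)=\log\det\mathbf G_\alpha$, with $\ell(\emptyset)=0$.

### 2.1. The True Model

The vector $\boldsymbol\beta_0$ is fixed. Its support $\alpha_0$ has $s<\infty$ elements and lies in $\{1,\ldots,K_n\}$ for large $n$. As in DIR, a model is in Category II if it contains $\alpha_0$, and in Category I otherwise.

### 2.2. Total Risk

The total risk $\mathcal R$ of a selected model $\hat\alpha$ is the number of variables in the symmetric difference of $\hat\alpha$ and $\alpha_0$. Because it is an integer, $\mathcal R\to0$ almost surely (a.s.) means that $\hat\alpha=\alpha_0$ for all large $n$, with probability one.

### 2.3. The Design and the Errors

Let $\kappa:[1,\infty)\to[1,\infty)$ be nondecreasing and doubling, meaning that $\sup_t\kappa(2t)/\kappa(t)<\infty$. Our design condition is

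$$\lambda_n\to\infty,\qquad K_n\le\kappa(\log\lambda_n)\quad\text{for large }n.\tag{2}$$

A constant $\kappa$ covers fixed dimension.

The errors are adapted to a filtration $\{\mathcal F_i\}$. For a nonrandom nonincreasing function $T\le1$, they satisfy

$$\mathbb E(\varepsilon_i\mid\mathcal F_{i-1})=0,\qquad\mathbb P\{\varepsilon_i^2>r\mid\mathcal F_{i-1}\}\le T(r),\quad r\ge0.\tag{3}$$

Define $\Theta(t)=\sup_{r\ge t}rT(r)$. The criterion is

$$\int_1^\infty\kappa(t)\,\Theta(t)\,\frac{dt}{t}<\infty.\tag{4}$$

## 3. BAYESIAN HIERARCHY

### 3.1. Spike and Slab Models

We use the hierarchy of DIR. Variable $k$ belongs to $\alpha$ with prior probability $w_k$, independently over $k$, and

$$(\mathbf Y\mid\alpha,\boldsymbol\beta)\sim\text{Normal}(\mathbf X_\alpha\boldsymbol\beta_\alpha,\hat\sigma_n^2\mathbf I),\qquad(\boldsymbol\beta_\alpha\mid\alpha)\sim\text{Normal}(\mathbf 0,\boldsymbol\Gamma_\alpha),$$

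where $\boldsymbol\Gamma_\alpha=\operatorname{diag}\{\gamma_k:k\in\alpha\}$. Throughout, $w_k$, $1-w_k$, $\gamma_k$, and $1/\gamma_k$ are bounded away from zero, and $\hat\sigma_n^2\to\sigma^2\in(0,\infty)$ a.s. Appendix B gives conditions under which the residual mean square qualifies.

### 3.2. The Highest Posterior Model and the Median Model

The highest posterior model maximizes $\pi(\alpha\mid\mathbf Y)$. The median model contains the variables whose posterior inclusion probability is at least $1/2$. Denote their total risks by $\mathcal R_H$ and $\mathcal R_M$. The two models can differ in nonorthogonal designs, but both equal $\alpha_0$ whenever $\pi(\alpha_0\mid\mathbf Y)>1/2$.

Let $\hat{\boldsymbol\beta}_\alpha=\mathbf G_\alpha^{-1}\mathbf X_\alpha'\mathbf Y$. Integrating out $\boldsymbol\beta_\alpha$ gives, up to a term that does not depend on $\alpha$,

$$-2\log\pi(\alpha\mid\mathbf Y)=\hat\sigma_n^{-2}\|(\mathbf I-\mathbf P_\alpha)\mathbf Y\|^2+\ell(\alpha)+q(\alpha)+\psi(\alpha),\tag{5}$$

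where

$$q(\alpha)=\hat{\boldsymbol\beta}_\alpha'(\boldsymbol\Gamma_\alpha+\hat\sigma_n^2\mathbf G_\alpha^{-1})^{-1}\hat{\boldsymbol\beta}_\alpha,\qquad\psi(\alpha)=\log\det(\hat\sigma_n^{-2}\boldsymbol\Gamma_\alpha+\mathbf G_\alpha^{-1})-2\sum_{k\in\alpha}\log\frac{w_k}{1-w_k}.$$

Note that $q\ge0$. Under (2), $\psi(\alpha)=O(|\alpha|)$ uniformly in $\alpha$, a.s.

If $\mathbf G=n\mathbf I$, the posterior factorizes over the variables and the two procedures agree. Twice the log posterior odds of including variable $k$ is then, uniformly in $k$,

$$(1+o(1))\frac{(\mathbf X_k'\mathbf Y)^2}{n\sigma^2}-\log n+O(1).\tag{6}$$

## 4. STRONG CONSISTENCY

### 4.1. Sufficiency

**THEOREM 1.** *Assume (1)–(4).*

*(i) For every $\boldsymbol\beta_0$,*

$$\sum_{\alpha\supsetneq\alpha_0}\frac{\pi(\alpha\mid\mathbf Y)}{\pi(\alpha_0\mid\mathbf Y)}\to0\quad\text{a.s.}$$

*(ii) For each $\alpha_0$ there is a nonrandom set $E\subset\mathbb R^{\alpha_0}$, depending only on the design and $\kappa$, such that for every $\boldsymbol\beta_0\notin E$ with support $\alpha_0$,*

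$$\pi(\alpha_0\mid\mathbf Y)\to1\quad\text{and}\quad\mathcal R_H=\mathcal R_M=0\ \text{ for all large }n,\quad\text{a.s.}$$

*The set $E$ is empty if $s\le1$, and otherwise has Hausdorff dimension at most $s-1$.*

*(iii) If $\log\|\mathbf X_k\|^2=o(\lambda_n)$ for each $k\in\alpha_0$, then $E$ may be taken to be empty.*

Part (iii) puts no upper bound on the size of the irrelevant predictors. Part (ii) resembles the almost everywhere consistency theorem of Doob (1949). That theorem, however, requires a correctly specified model and does not bound the dimension of the exceptional set.

The assumption $\lambda_n\to\infty$ cannot be dropped. Suppose that the dimension is fixed, the errors are normal, and $\lambda_n$ is bounded. Then $\sum_i(\mathbf x_i'\mathbf v)^2<\infty$ for some $\mathbf v\ne\mathbf 0$, so the laws of the data at $\boldsymbol\beta$ and $\boldsymbol\beta-(\beta_k/v_k)\mathbf v$ are equivalent whenever $v_k\ne0$. Hence no procedure is consistent at almost every point of every model.

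The main step in the proof is the following uniform strong law. It says that the noise fitted by additional variables is negligible compared with the penalty charged for them.

**PROPOSITION 1.** *Assume (2)–(4), and let $\alpha_*$ be any fixed set contained in $\{1,\ldots,K_n\}$ for large $n$. Then*

$$\max_{\alpha\supsetneq\alpha_*}\frac{\|(\mathbf P_\alpha-\mathbf P_{\alpha_*})\boldsymbol\varepsilon\|^2}{\ell(\alpha)-\ell(\alpha_*)}\to0\quad\text{a.s.}$$

The denominator involves only the information left after projecting out $\alpha_*$. It can be of much smaller order than $\log\lambda_{\max}(\mathbf G)$, and this is why no eigenvalue ratio enters Theorem 1(i).

### 4.2. Necessity

**THEOREM 2.** *Let $\mathscr F$ be a nonempty family of laws with mean zero and variance $\sigma^2$, and let $T(r)=\sup_{F\in\mathscr F}F\{\varepsilon^2>r\}$. If (4) fails, there are a design satisfying (2) and independent errors with laws in $\mathscr F$ for which the following hold.*

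*(i) $K_n$ is of exact order $\kappa(\log n)$, and equals $K$ if $\kappa\equiv K$ is an integer. Moreover, $\|\mathbf G/n-\mathbf I\|\to0$, $\max_{i\le n}\|\mathbf x_i\|/\sqrt n\to0$, and $\mathbf G=n\mathbf I$ whenever $n$ is a large power of two.*

*(ii) Let the support of $\boldsymbol\beta_0$ be a proper subset of $\{1,\ldots,K_n\}$ for large $n$. With probability one there are infinitely many $n$ at which both the highest posterior model and the median model contain a variable whose true coefficient is zero.*

Thus (4) is necessary and sufficient for the conclusions of Theorem 1 to hold over all designs satisfying (2) and all independent errors drawn from $\mathscr F$. A family with one member gives the i.i.d. case.

The supremum defining $\Theta$ has a simple explanation. A design can spread a column over $m$ rows of equal leverage, where a single error with $\varepsilon^2$ of order $m\log n$ causes a false inclusion. By choosing $m$, the design can exploit whichever part of the tail beyond $\log n$ is heaviest.

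## 5. RANKING THE MODELS IN FIXED DIMENSION

Now let $K_n=K$. For a model $\alpha$, put $\bar\alpha=\alpha\cup\alpha_0$ and $\mathbf b_\alpha=\mathbf G_\alpha^{-1}\mathbf X_\alpha'\mathbf X\boldsymbol\beta_0$, and define

$$A(\alpha)=\ell(\bar\alpha)-\ell(\alpha_0),\qquad B(\alpha)=\ell(\bar\alpha)-\ell(\alpha),$$

$$\Delta(\alpha)=\sigma^{-2}\|(\mathbf I-\mathbf P_\alpha)\mathbf X\boldsymbol\beta_0\|^2+\mathbf b_\alpha'\boldsymbol\Gamma_\alpha^{-1}\mathbf b_\alpha .$$

Here $A$ is the penalty for the irrelevant variables in $\alpha$, and $B$ is the penalty saved by omitting relevant ones. Let $\rho$ be the maximum of $\limsup_nB(\alpha)/\{\Delta(\alpha)+A(\alpha)\}$ over Category I models, with $\rho=0$ if there are none.

**THEOREM 3.** *Assume (1)–(4), with $K$ fixed and $\kappa$ constant.*

*(i) For every $\alpha\ne\alpha_0$, a.s.,*

$$2\log\frac{\pi(\alpha_0\mid\mathbf Y)}{\pi(\alpha\mid\mathbf Y)}=(1+o(1))\{\Delta(\alpha)+A(\alpha)\}-(1+o(1))B(\alpha).$$

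*(ii) If $\rho<1$, then $\pi(\alpha_0\mid\mathbf Y)\to1$ a.s. If $\rho>1$, then $\mathcal R_H\ge1$ infinitely often, a.s.*

*(iii) Suppose $\log\lambda_{\max}(\mathbf G)=o(\lambda_n)$. Almost surely, every Category II model eventually outranks every Category I model. Within Category I, $\alpha$ eventually outranks $\alpha'$ if $\limsup\Delta(\alpha)/\Delta(\alpha')<1$.*

*(iv) Suppose $\mathbf G/n\to\boldsymbol\Sigma$, a positive definite matrix, and the errors are independent with variance $\sigma^2$. Let $\alpha\ne\alpha'$ be Category II models of equal size. Almost surely, each outranks the other infinitely often. Also, $\mathbb P\{\pi(\alpha\mid\mathbf Y)\ge\pi(\alpha'\mid\mathbf Y)\}$ has a limit in $(0,1)$. The limit is $1/2$ if and only if $\pi(\alpha)^2/\det(\boldsymbol\Gamma_\alpha\boldsymbol\Sigma_\alpha)$ is the same for both models.*

When $\mathbf G/n\to\mathbf I$, we have $\Delta(\alpha)=n\sigma^{-2}(\|\boldsymbol\beta_0\|^2-\|\boldsymbol\beta_{0,\alpha}\|^2)+o(n)$. Part (iii) then gives the ordering by coefficient norms found by DIR.

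Both cases of part (ii) occur. Let $K=2$, let the $j$th triple of rows be $(1,0)$, $(0,1)$, $e^j(1,-1)$, and let $\boldsymbol\beta_0=(b,b)'$. Then $\lambda_n\sim j$. For the null model, $\Delta\sim2jb^2/\sigma^2$, $A=0$, and $B\sim2j$. For the one-variable models, $B=O(\log j)$ and $\Delta$ is at least of order $j$. Hence $\rho=\sigma^2/b^2$. If $0<|b|<\sigma$, the posterior concentrates on the null model, although least squares estimates both coefficients consistently.

More generally, suppose $\{1,2\}\subseteq\alpha_0$, and let the $j$th group of rows consist of the $K$ unit vectors followed by $e^{j^2}(1,-1,0,\ldots,0)$. If $\beta_{1,0}=\beta_{2,0}$, the null model has $\Delta=O(j)$ and $B$ of order $j^2$, so $\rho=\infty$. The dimension bound $s-1$ in Theorem 1 is therefore attained for every $s\ge2$.

## 6. DISCUSSION

The two kinds of selection error have different causes. Overfitting is controlled by the error tails and the number of predictors, through (4), whatever the conditioning of the design. Underfitting requires an extremely ill-conditioned design together with a coefficient vector in a thin set.

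The results have limits. Necessity concerns the least favorable design, and a particular design may tolerate heavier tails. The doubling assumption restricts $K_n$ to powers of $\log\lambda_n$. By Table 1 this is the relevant range for errors restricted only by a moment bound, but we do not improve the much larger dimensions known for normal errors. Adaptive designs, growing true models, and the boundary case $\rho=1$ are not treated.

## APPENDIX A: Proofs

Fix $a\ge1$ such that $\kappa(2t)\le t^a$ for large $t$. Under (4), $\bar\sigma^2=\int_0^\infty T(r)\,dr$ is finite and bounds the conditional variances. Also,

$$\mathbb E(\varepsilon_i^2\mathbb I\{\varepsilon_i^2>t\}\mid\mathcal F_{i-1})\le\omega(t):=\Theta(t)+\int_t^\infty\Theta(r)\frac{dr}{r}.$$

Monotonicity, doubling, and (4) imply that, for every $\eta\in(0,1)$,

$$\sum_{j\ge1}\kappa(2^{j+1})\Theta(\eta2^j)<\infty,\qquad\kappa(2t)\,\omega(\eta t)\to0.\tag{A.1}$$

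The first lemma concerns the recursive residuals of Brown, Durbin, and Evans (1975). Its induction is a quantitative form of the one in Lai, Robbins, and Wei (1979) and Chen, Lai, and Wei (1981).

**LEMMA 1.** *For each finite set $\alpha$ of columns there is a nonrandom, infinite, lower triangular matrix $W$ with the following properties.*

*(a) For all $n$ and all sequences $y,z$, restricted on the left side to their first $n$ terms, $y'(\mathbf I-\mathbf P_\alpha)z=\sum_{l\le n}(Wy)_l(Wz)_l$.*

*(b) The matrix with entries $|W_{li}|$ has norm at most $5^{|\alpha|}$ on $\ell^2$.*

*(c) Fix $p\ge2$ and a Euclidean space. Suppose a random sequence $e$ satisfies*

$$\Big(\mathbb E\sup_n\Big\|\sum_{l\le n}c_le_l\Big\|^p\Big)^{1/p}\le C_*\Big(\sum_l\|c_l\|^2\Big)^{1/2}$$

*for all finitely supported nonrandom coefficients $c_l$ in that space. Then $We$ satisfies the same inequality with constant $5^{|\alpha|}C_*$.*

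**Proof.** Consider first a single column $x$. Put $v_l=\sum_{i\le l}x_i^2$, $S_l(z)=\sum_{i\le l}x_iz_i$, and $(Rz)_l=\theta_lz_l-\phi_lS_{l-1}(z)$, where

$$(\theta_l,\phi_l)=\begin{cases}(1,0)&\text{if }v_l=0,\\(0,0)&\text{if }v_{l-1}=0<v_l,\\\big((v_{l-1}/v_l)^{1/2},\ x_l(v_{l-1}v_l)^{-1/2}\big)&\text{otherwise.}\end{cases}$$

Comparing increments in $n$ shows that $\sum_{l\le n}(Rz)_l^2=\min_b\sum_{l\le n}(z_l-bx_l)^2$. In particular, $R$ is a contraction. Apply $R$ to the remaining columns and repeat. The product $W$ of the resulting $|\alpha|$ matrices satisfies (a) when $y=z$, and hence in general by polarization. It remains to prove (b) and (c) for $R$, with constant 5.

Let $c$ be supported on $\{1,\ldots,N\}$, with $\sum\|c_l\|^2=1$. For $j\in\mathbb Z$ define

$$I_j=\{n\le N:4^j\le v_n<4^{j+1}\},\qquad b_j=\max_{n\in I_j}\sum_{l>n}\|c_l\|\,|\phi_l|,\qquad\chi_j^2=\sum_{l:\,l-1\in I_j}\|c_l\|^2,$$

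with $b_j=0$ if $I_j$ is empty. When $v_{l-1}>0$ we have $\phi_l^2=1/v_{l-1}-1/v_l$. The Cauchy–Schwarz inequality therefore gives $b_j\le\sum_{r\ge j}2^{-r}\chi_r$. By Young's convolution inequality,

$$\sum_j4^{j+1}b_j^2\le16.\tag{A.2}$$

It follows that $\sum_ix_i^2(\sum_{l>i}\|c_l\||\phi_l|)^2\le16$. Since $|\theta_l|\le1$, this proves (b).

For (c), let $D_n=\sum_{l>n}c_l\phi_l$. Summation by parts gives

$$\sum_{l\le n}c_l(Re)_l=\sum_{i\le n}(\theta_ic_i-x_iD_i)e_i+D_nS_n(e).$$

The coefficients in the sum on the right form $R'c$, which has norm at most one. Its supremum thus has $L^p$ norm at most $C_*$. For the last term, the hypothesis, $p\ge2$, and (A.2) give

$$\mathbb E\sup_n\|D_nS_n(e)\|^p\le\sum_j(2^{j+1}b_jC_*)^p\le(4C_*)^p.\qquad\blacksquare$$

**Proof of Proposition 1.** Take $W$ from Lemma 1 for $\alpha_*$, and let $\tilde x_{l,k}$ be the $l$th entry of $W$ applied to column $k$. Constants $C$ depend only on $a$ and $|\alpha_*|$.

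*Step 1: Reduction.* Write $\alpha=\alpha_*\cup J$, with $J$ nonempty and disjoint from $\alpha_*$. By Lemma 1(a), $\tilde{\mathbf G}_J=\sum_{l\le n}\tilde x_{l,J}\tilde x_{l,J}'$ is the Schur complement of $\mathbf G_{\alpha_*}$ in $\mathbf G_\alpha$. Its eigenvalues are at least $\lambda_n$, its log determinant is $\ell(\alpha)-\ell(\alpha_*)$, and

$$\|(\mathbf P_\alpha-\mathbf P_{\alpha_*})\boldsymbol\varepsilon\|=\Big\|\tilde{\mathbf G}_J^{-1/2}\sum_{l\le n}\tilde x_{l,J}(W\varepsilon)_l\Big\|.$$

Let $L\le\Lambda$ range over powers of two, and put $J_L=\{k:k\le\kappa(2L)\}$. Given $\Lambda$, stop each column by setting

$$u_{l,k}=\tilde x_{l,k}\,\mathbb I\Big\{\sum_{i\le l}\tilde x_{i,k}^2\le e^{2\Lambda}\Big\}.$$

For $J\subseteq J_\Lambda$ define

$$V_{n,J}=\mathbf I+\sum_{l\le n}u_{l,J}u_{l,J}',\qquad\|e\|_{n,J}=\Big\|V_{n,J}^{-1/2}\sum_{l\le n}u_{l,J}(We)_l\Big\|.$$

This seminorm increases with $J$ and is at most $(\sum_{i\le n}e_i^2)^{1/2}$. Hadamard's inequality gives $\log\det V_{n,J}\le3\Lambda|J|$.

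For large $n$ and given $\alpha$, choose $L\le\log\lambda_n<2L$ and $\Lambda\le\ell(\alpha)-\ell(\alpha_*)<2\Lambda$. Then $L\le\Lambda$ and $\lambda_{\max}(\tilde{\mathbf G}_J)\le e^{2\Lambda}$, so no column of $J$ has been stopped by time $n$. Thus $V_{n,J}\le2\tilde{\mathbf G}_J$ and $\|(\mathbf P_\alpha-\mathbf P_{\alpha_*})\boldsymbol\varepsilon\|^2\le2\|\varepsilon\|_{n,J}^2$. Moreover,

$$J\subseteq J_L,\qquad1\le|J|\le2\Lambda/L,\qquad\det V_{n,J}\le e^{4\Lambda}.\tag{A.3}$$

Because $\lambda_n\to\infty$, it suffices to prove the following for each $\eta\in(0,1)$. Almost surely, for all large $L$, all $\Lambda\ge L$, and all $(n,J)$ satisfying (A.3),

$$\|\varepsilon\|_{n,J}^2\le C\eta\Lambda.\tag{A.4}$$

*Step 2: Leverages and epochs.* Let $\delta_i$ be the $i$th unit sequence, and put $h_i=\sup_n\|\delta_i\|_{n,J_\Lambda}^2\le1$. Let $g_l^2=u_{l,J_\Lambda}'V_{l,J_\Lambda}^{-1}u_{l,J_\Lambda}$. As in Lai and Wei (1982), $g_l^2=1-\det V_{l-1,J_\Lambda}/\det V_{l,J_\Lambda}$, so $\sum_lg_l^2\le3\Lambda\kappa(2\Lambda)$. The triangle inequality gives $h_i^{1/2}\le\sum_lg_l|W_{li}|$. By Lemma 1(b),

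$$\sum_ih_i\le C\Lambda\kappa(2\Lambda).\tag{A.5}$$

Split $\varepsilon_i$ according to the three disjoint events

$$\{\varepsilon_i^2\le\eta L\},\qquad\{\varepsilon_i^2>\eta L,\ h_i\varepsilon_i^2\le\eta\Lambda\},\qquad\{h_i\varepsilon_i^2>\eta\Lambda\}.$$

Center each piece given $\mathcal F_{i-1}$, obtaining $\varepsilon_i=\varepsilon_i^{(1)}+\varepsilon_i^{(2)}+\varepsilon_i^{(3)}$. We prove (A.4) for each piece.

In Steps 4 and 5 we restrict to $n\le N$. The bounds and the splitting do not depend on $N$, so we may then let $N\to\infty$. For fixed $J$, group the times $n\le N$ into epochs by the value of $\lfloor\log_2\det V_{n,J}\rfloor$, a device also used by Abbasi-Yadkori, Pál, and Szepesvári (2011). If $\nu$ is the last time in the epoch of $n$, then $V_{n,J}\le V_{\nu,J}\le2V_{n,J}$. With $z_l=V_{\nu,J}^{-1/2}u_{l,J}$,

$$\|e\|_{n,J}^2\le2\Big\|\sum_{l\le n}z_l(We)_l\Big\|^2,\qquad\sum_{l\le\nu}z_lz_l'\le\mathbf I.\tag{A.6}$$

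*Step 3: Large errors.* By (A.5),

$$\mathbb P\{h_i\varepsilon_i^2>\eta\Lambda\text{ for some }i\}\le\sum_i\frac{h_i}{\eta\Lambda}\Theta(\eta\Lambda)\le\frac C\eta\kappa(2\Lambda)\Theta(\eta\Lambda).$$

The event does not involve $L$, and by (A.1) these probabilities are summable over $\Lambda$. Off this event, $\varepsilon_i^{(3)}$ consists only of its centering term, so $|\varepsilon_i^{(3)}|\le(h_i/(\eta\Lambda))^{1/2}\omega(\eta\Lambda)$. Hence

$$\|\varepsilon^{(3)}\|_{n,J}^2\le C\eta^{-1}\kappa(2\Lambda)\,\omega(\eta\Lambda)^2\to0.$$

*Step 4: Intermediate errors.* By monotonicity it suffices to take $J=J_L$. For large $L$ there are at most $6\Lambda^{a+1}$ epochs. Fix one, with last time $\nu$. Let $\zeta_{n,i}=\sum_{l\le n}z_lW_{li}$ for $n\le\nu$, and note that $\|\zeta_{n,i}\|\le h_i^{1/2}$. Define

$$Z_m=\Big(\sum_{i\le m}\zeta_{n,i}\varepsilon_i^{(2)}\Big)_{n\le\nu},\qquad0\le m\le\nu,$$

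and give this vector the norm $\max_{n\le\nu}\|\cdot\|$. Then $Z$ is a martingale whose increments have norm at most $y=2(\eta\Lambda)^{1/2}$.

Let $\tau\le\nu$ be a stopping time and $F\in\mathcal F_\tau$. The martingale differences $e_i=\varepsilon_i^{(2)}\mathbb I\{i>\tau\}\mathbb I_F$ satisfy $\mathbb Ee_i^2\le\omega(\eta L)\mathbb P(F)$. Doob's inequality and Lemma 1(c), with $p=2$, give

$$\mathbb E\big(\|Z_\nu-Z_\tau\|^2\mathbb I_F\big)\le C\kappa(2L)\,\omega(\eta L)\,\mathbb P(F)\le\mathbb P(F)$$

for large $L$, by (A.1). A second use of Doob's inequality yields

$$\mathbb P\Big(F\cap\Big\{\max_{m\ge\tau}\|Z_m-Z_\tau\|>y\Big\}\Big)\le y^{-2}\,\mathbb P(F).$$

We iterate this bound as in Hoffmann-Jørgensen (1974). When $\|Z\|$ first exceeds $2jy$, it is at most $(2j+1)y$. Each further level of height $2y$ therefore costs a factor $y^{-2}$, and $\mathbb P\{\|Z_\nu\|>2m_0y\}\le y^{-2m_0}$ for every positive integer $m_0$.

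Take $m_0=\lceil a\rceil+2$. The union over epochs has probability $O(1/\Lambda)$, which is summable over pairs $L\le\Lambda$. Off this union, (A.6) gives $\|\varepsilon^{(2)}\|_{n,J}^2\le32m_0^2\eta\Lambda$.

*Step 5: Small errors.* We have $|\varepsilon_i^{(1)}|\le b=2(\eta L)^{1/2}$, and $b>1$ for large $L$. If $|t|b\le\log b$, Taylor's formula bounds $\mathbb E(e^{t\varepsilon_i^{(1)}}\mid\mathcal F_{i-1})$ by $\exp(t^2\bar\sigma^2b/2)$. Otherwise it is at most $e^{|t|b}\le\exp(t^2b^2/\log b)$. So for large $L$ and all $t$,

$$\mathbb E(e^{t\varepsilon_i^{(1)}}\mid\mathcal F_{i-1})\le e^{\varsigma^2t^2/2},\qquad\varsigma^2=20\eta L/\log L.$$

For scalars with $\sum c_i^2\le1$, the exponential supermartingale inequality gives

$$\mathbb P\Big\{\sup_n\Big|\sum_{i\le n}c_i\varepsilon_i^{(1)}\Big|>x\Big\}\le2e^{-x^2/(2\varsigma^2)}.$$

The supremum therefore has $L^p$ norm at most $2\varsigma\sqrt p$. By Lemma 1(c) and Markov's inequality,

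$$\mathbb P\Big\{\sup_n\Big|\sum_{l\le n}c_l(W\varepsilon^{(1)})_l\Big|>C\varsigma\sqrt p\Big\}\le e^{-p},\qquad p\ge2.\tag{A.7}$$

Take $p=(2a+3)(\Lambda/L)\log L$, so that $\varsigma^2p\le C\eta\Lambda$. Apply (A.7) with $c_l=f'z_l$ for $l\le\nu$, where $f$ runs over a $1/2$-net of the unit sphere of $\mathbb R^J$.

Under (A.3) there are at most $L^{2a\Lambda/L}$ sets $J$. For each there are at most $7\Lambda$ relevant epochs and $25^{\Lambda/L}$ net points. Since $7\Lambda\,25^{\Lambda/L}\le L^{2\Lambda/L}$ for large $L$, the union of the events in (A.7) has probability at most $L^{-\Lambda/L}$. This is summable over pairs $2\le L\le\Lambda$. Off the union, the net and (A.6) give $\|\varepsilon^{(1)}\|_{n,J}^2\le C\eta\Lambda$.

The Borel–Cantelli lemma now proves (A.4). ∎

**Proof of Theorem 1.** Fix a model $\alpha$ and $k\in\alpha$, and let $t_n=\exp\{\ell(\alpha)-\ell(\alpha\setminus\{k\})\}\ge\lambda_n$. The square of coordinate $k$ of $\mathbf G_\alpha^{-1}\mathbf X_\alpha'\boldsymbol\varepsilon$ equals $\|(\mathbf P_\alpha-\mathbf P_{\alpha\setminus\{k\}})\boldsymbol\varepsilon\|^2/t_n$. By Proposition 1 this is $o(\log t_n/t_n)$. Thus

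$$\mathbf G_\alpha^{-1}\mathbf X_\alpha'\boldsymbol\varepsilon\to\mathbf 0\quad\text{a.s.},\tag{A.8}$$

and in particular $q(\alpha_0)=O(1)$.

Define $\bar\alpha$, $A$, and $B$ as in Section 5, and put $Q(\alpha)=\|(\mathbf P_{\bar\alpha}-\mathbf P_\alpha)\mathbf Y\|^2$. The residual sums of squares of $\alpha$ and $\alpha_0$ differ by $Q(\alpha)-\|(\mathbf P_{\bar\alpha}-\mathbf P_{\alpha_0})\boldsymbol\varepsilon\|^2$. Also, $A(\alpha)\ge|\alpha\setminus\alpha_0|\log\lambda_n$. By (5) and Proposition 1, a.s. and uniformly in $\alpha$,

$$2\log\frac{\pi(\alpha_0\mid\mathbf Y)}{\pi(\alpha\mid\mathbf Y)}=\frac{Q(\alpha)}{\hat\sigma_n^2}+(1+o(1))A(\alpha)-B(\alpha)+q(\alpha)+O(1).\tag{A.9}$$

By (2),

$$\sum_{\alpha\supsetneq\alpha_0}e^{-A(\alpha)/4}\le(1+\lambda_n^{-1/4})^{K_n}-1\to0.\tag{A.10}$$

In Category II we have $Q=B=0$, so (i) follows. If $s=0$, there is nothing more to prove.

In Category I we have $B\ge\log\lambda_n$. If either $A\ge8B$ or $Q\ge2\hat\sigma_n^2B$, the right side of (A.9) is at least $A/2+\log\lambda_n-O(1)$ for large $n$. Each $\bar\alpha$ arises from at most $2^s$ models. By (A.10), the total odds of such models therefore tend to zero. It remains to show that a.s., for large $n$,

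$$Q(\alpha)\ge2\hat\sigma_n^2B(\alpha)\quad\text{for every Category I model with }A(\alpha)<8B(\alpha).\tag{A.11}$$

For a Category I model put

$$J=\alpha_0\setminus\alpha,\qquad H_n=\mathbf X_J'(\mathbf I-\mathbf P_\alpha)\mathbf X_J,\qquad d_n=(\mathbf I-\mathbf P_\alpha)\mathbf X_J\boldsymbol\beta_{0,J}.$$

These are defined for all $n$, and $H_n$ is nondecreasing by Lemma 1(a). When $\alpha\subseteq\{1,\ldots,K_n\}$ and $n$ is large, $H_n\ge\lambda_n\mathbf I$ and $B=\log\det H_n$.

*Part (iii).* Hadamard's inequality shows that $B$ and $\ell(\alpha_0)$ are $o(\lambda_n)$, uniformly in $\alpha$. If $A<8B$, then $\ell(\bar\alpha)=o(\lambda_n)$ as well. Proposition 1 with $\alpha_*=\emptyset$ gives $\|\mathbf P_{\bar\alpha}\boldsymbol\varepsilon\|^2=o(\lambda_n)$. Hence

$$Q^{1/2}\ge\|d_n\|-\|\mathbf P_{\bar\alpha}\boldsymbol\varepsilon\|\ge\Big(\min_{k\in\alpha_0}|\beta_{k,0}|-o(1)\Big)\lambda_n^{1/2},$$

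which proves (A.11).

*Part (ii).* Fix $\delta\in(0,1/8)$ and a large $L_0$. Let $\mathcal A_j$ consist of the Category I models for which, for some power of two $L\in[L_0,j+1]$, the set $\alpha\setminus\alpha_0$ lies in $J_L$ and has at most $8s(j+1)/L$ elements. Each $L$ contributes at most $2^s(2L^a)^{8s(j+1)/L}$ models. We can therefore choose $L_0=L_0(\delta)$ so that, for large $j$,

$$|\mathcal A_j|\le e^{\delta j},\qquad25^{|\alpha|}\le e^{\delta j}\quad\text{for }\alpha\in\mathcal A_j.$$

Let $n$ be large, let $A<8B$, and define $j$ by

$$e^j\le\lambda_{\max}(H_n)<e^{j+1}.\tag{A.12}$$

Then $\log\lambda_n<j+1$ and $B\le s(j+1)$. Taking $L\le\log\lambda_n<2L$ shows that $\alpha\in\mathcal A_j$.

For each pair $(\alpha,j)$ such that (A.12) holds at some time, let $f_{\alpha,j}$ be a leading unit eigenvector of $H_n$ at the first such time. Let $E_\delta$ be the set of $\boldsymbol\beta$ with support $\alpha_0$ such that, for infinitely many $j$,

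$$|f_{\alpha,j}'\boldsymbol\beta_J|\le e^{-j/4}\quad\text{for some }\alpha\in\mathcal A_j.$$

Within a bounded region, the slabs at level $j$ can be covered by $O(e^{\delta j+(s-1)j/4})$ balls of radius $e^{-j/4}$. Hence $E_\delta$ has Hausdorff dimension at most $s-1+4\delta$. If $s=1$, then $f_{\alpha,j}=\pm1$ and $E_\delta$ is empty.

Suppose $\boldsymbol\beta_0\notin E_\delta$. For large $j$, all $\alpha\in\mathcal A_j$, and all $n$ satisfying (A.12), monotonicity of $H_n$ gives

$$\|d_n\|^2\ge e^j(f_{\alpha,j}'\boldsymbol\beta_{0,J})^2>e^{j/2}.$$

By Lemma 1(a) for $\alpha$, there is a nonrandom sequence $c$ with $d_n'\boldsymbol\varepsilon=\sum_{l\le n}c_l(W\varepsilon)_l$ and $\|d_n\|^2=\sum_{l\le n}c_l^2$. Doob's inequality and Lemma 1(c), with $p=2$, give

$$\mathbb P\big\{e^m\le\|d_n\|^2<e^{m+1}\text{ and }|d_n'\boldsymbol\varepsilon|>e^m/2\text{ for some }n\big\}\le16e\bar\sigma^2\,25^{|\alpha|}e^{-m}.$$

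Summing over $m\ge\lfloor j/2\rfloor$ and $\alpha\in\mathcal A_j$ gives $O(e^{(2\delta-1/2)j})$, which is summable in $j$. So a.s., for large $j$, we have $|d_n'\boldsymbol\varepsilon|\le\|d_n\|^2/2$ for all the models and times under consideration. Since $d_n$ lies in the range of $\mathbf P_{\bar\alpha}-\mathbf P_\alpha$ and $d_n'\mathbf X\boldsymbol\beta_0=\|d_n\|^2$,

$$Q\ge\frac{(d_n'\mathbf Y)^2}{\|d_n\|^2}\ge\frac{e^{j/2}}4.$$

Because $B\le s(j+1)$ and $j+1>\log\lambda_n\to\infty$, (A.11) follows. Take $E=\bigcap_{m>8}E_{1/m}$. ∎

**Proof of Theorem 2.** We first show that the supremum in $\Theta$ can be localized. Let

$$\Theta_0(t)=\sup_{t\le r\le t^2}rT(r),\qquad\Theta^R(t)=\sup_{t\le r\le R}rT(r),$$

with $\Theta^R(t)=0$ for $t>R$. Then $\Theta^R(t)\le\Theta_0(t)+\Theta^R(t^2)$. The integral $I_R=\int_1^\infty\kappa(t)\Theta^R(t)\,dt/t$ is finite. Substituting for $t^2$ and using the monotonicity of $\kappa$ gives

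$$I_R\le\int_1^\infty\kappa(t)\Theta_0(t)\frac{dt}t+\frac{I_R}2.$$

As $R\to\infty$, $I_R\to\infty$. Hence the integral involving $\Theta_0$ diverges.

Put $k_j=\lfloor\kappa(j/2)\rfloor$ for $j\ge2$. Splitting that integral into the intervals $[Mj,M(j+1)]$ and using doubling shows that, for every fixed $M\ge1$,

$$\sum_j\frac{k_j}{j}\sup_{Mj\le r\le4M^2j^2}rT(r)=\infty.$$

By holding $M$ constant over sufficiently long stretches, we can choose $M_j\to\infty$ with $1\le M_j\le j$, and $r_j\in[M_jj,4j^4]$, such that

$$\sum_jk_jm_jT(r_j)=\infty,\qquad m_j=\lfloor r_j/(M_jj)\rfloor\ge1.\tag{A.13}$$

Set $t_j^2=M_j^{1/2}j2^j$ and $\xi_j^2=t_j^2/r_j$. Then $m_j\xi_j^2\le2^j/M_j^{1/2}$.

*The design.* Let $K_n=k_j$ for $2^j\le n<2^{j+1}$. Every row will have at most one nonzero entry, so $\mathbf G$ is diagonal. Starting at a large $j$, we arrange that at time $2^j$ the first $k_j$ columns each have sum of squares $2^j$ and the others are zero. Fill the rows $2^j<i\le2^{j+1}$, called stage $j$, as follows.

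1. Give each of the first $k_j$ columns $m_j$ entries equal to $\xi_j$.
2. Give each column $k$ with $k_j<k\le k_{j+1}$ exactly $j$ entries equal to $(2^{j+1}/j)^{1/2}$.
3. Assign the remaining rows cyclically to the first $k_j$ columns. Use equal entries within each column, chosen to bring its sum of squares to $2^{j+1}$.

The first two groups occupy a number of rows polynomial in $j$, and the first contributes $o(2^j)$ to each sum of squares. Hence each column in use at time $n$ has sum of squares $n+o(n)$, uniformly. Every squared entry in stage $j$ is $o(2^j)$. This proves (i). Condition (2) holds because $\log\lambda_n\ge j/2$ for large $j$.

*The errors.* In stage $j$ use a law in $\mathscr F$ with $p_j=\mathbb P\{\varepsilon^2>r_j\}\ge T(r_j)/2$. Markov's inequality gives $m_jp_j\le\sigma^2/(M_jj)\to0$. For $k\le k_j$, let $D_{jk}$ be the sum of $x_{i,k}\varepsilon_i$ over stage $j$. These sums are independent and have variance $\sigma^22^j=o(t_j^2)$.

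For each of the $m_j$ rows $i$ of column $k$ in the first group, consider the event

$$\{\varepsilon_i^2>r_j,\ |D_{jk}-\xi_j\varepsilon_i|\le t_j/2\}.$$

It implies $|D_{jk}|>t_j/2$. By independence and Chebyshev's inequality, its probability is $p_j(1-o(1))$. Two such events intersect with probability at most $p_j^2$. Bonferroni's inequality therefore gives $\mathbb P\{|D_{jk}|>t_j/2\}\ge m_jp_j/2$ for large $j$.

For large $j$, at least $k_j/(s+1)$ of the first $k_j$ coefficients are zero. By (A.13) and the second Borel–Cantelli lemma, a.s. $|D_{jk}|>t_j/2$ for infinitely many pairs $(j,k)$ with $k\notin\alpha_0$. For each such pair, $|\mathbf X_k'\boldsymbol\varepsilon|>t_j/4$ at $n=2^j$ or at $n=2^{j+1}$. At that time $\mathbf G=n\mathbf I$ and

$$(\mathbf X_k'\mathbf Y)^2/n\ge M_j^{1/2}j/32.$$

Since $M_j\to\infty$, (6) shows that both procedures include $k$ once $j$ is large. ∎

**Proof of Theorem 3.** By (A.8), $\hat{\boldsymbol\beta}_\alpha=\mathbf b_\alpha+o(1)$, so $q(\alpha)=(1+o(1))\mathbf b_\alpha'\boldsymbol\Gamma_\alpha^{-1}\mathbf b_\alpha+o(1)$. Next,

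$$Q(\alpha)=\|(\mathbf I-\mathbf P_\alpha)\mathbf X\boldsymbol\beta_0+(\mathbf P_{\bar\alpha}-\mathbf P_\alpha)\boldsymbol\varepsilon\|^2.$$

The noise term vanishes in Category II. In Category I its squared norm is $o(B)$, by Proposition 1 with $\alpha_*=\alpha$. Hence $\hat\sigma_n^{-2}Q+q=\Delta+o(\Delta+B+1)$. Since $\Delta+A\to\infty$ for $\alpha\ne\alpha_0$, part (i) follows from (A.9), and (ii) is immediate.

Under the assumption in (iii), $A$ and $B$ are $o(\lambda_n)$. The quantity $\Delta$ is bounded in Category II and is at least a positive multiple of $\lambda_n$ in Category I. Part (iii) now follows from (i).

For (iv), $q(\alpha)$ and $q(\alpha')$ have the same limit. By (5),

$$2\log\frac{\pi(\alpha\mid\mathbf Y)}{\pi(\alpha'\mid\mathbf Y)}=\hat\sigma_n^{-2}\boldsymbol\varepsilon'(\mathbf P_\alpha-\mathbf P_{\alpha'})\boldsymbol\varepsilon+c+o(1),\qquad c=\log\frac{\pi(\alpha)^2\det(\boldsymbol\Gamma_{\alpha'}\boldsymbol\Sigma_{\alpha'})}{\pi(\alpha')^2\det(\boldsymbol\Gamma_\alpha\boldsymbol\Sigma_\alpha)}.$$

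Let $\mathbf Z_n=\boldsymbol\Sigma^{-1/2}\mathbf X'\boldsymbol\varepsilon/(\sigma\sqrt n)$. The first term is a quadratic form in $\mathbf Z_n$ whose matrix converges a.s. to $\Pi-\Pi'$, the difference of two distinct orthogonal projections of equal rank.

Convergence of $\mathbf G/n$ implies $\max_{i\le n}\|\mathbf x_i\|^2/n\to0$, and the squared errors are uniformly integrable. By Lindeberg's theorem, $\mathbf Z_n$ converges in law to a standard normal vector $\mathbf Z$. Some orthogonal map exchanges the ranges of $\Pi$ and $\Pi'$, so $\mathbf Z'(\Pi-\Pi')\mathbf Z$ is symmetric. Its law is continuous with support $\mathbb R$, because $\Pi-\Pi'$ is nonzero with trace zero. This proves the statements about the limiting probability.

Finally, the event that $\mathbf Z_n$ has a limit point in a given closed ball is a tail event of positive probability. It therefore has probability one. Taking balls on which the limiting form plus $c$ is positive, respectively negative, shows that each model leads infinitely often. ∎

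## APPENDIX B: Complements

**Triangular arrays.** If $K\ge2$, a single sequence of rows cannot satisfy $\mathbf X'\mathbf X=n\mathbf I$ at consecutive $n$, because one row changes $\mathbf X'\mathbf X$ by a matrix of rank at most one. The setting of DIR must therefore be read as a triangular array.

Consider any array with fixed $K$ and $\lambda_n\to\infty$. Let the errors be centered and uncorrelated with bounded variances, and let $\hat\sigma_n^2\to\sigma^2$ in probability. Then $\mathbb E\|\mathbf P_\alpha\boldsymbol\varepsilon\|^2=O(1)$ and $\mathbb E\|\mathbf G_\alpha^{-1}\mathbf X_\alpha'\boldsymbol\varepsilon\|^2=O(1/\lambda_n)$. These bounds replace Proposition 1 and (A.8). Thus Theorem 3(i), the first half of (ii), and (iii) hold in probability. The limit in (iv) also holds if the rows are negligible and the errors satisfy the assumptions there. This recovers Theorem 2 of DIR in the sense in which it is proved.

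The almost sure version is false for arrays, even with normal errors. Let $K=2$, $\beta_{2,0}=0$, and $n_j=\lfloor j^{3/2}\rfloor$. At sample size $n_j$, let the first column be constant on $i\le n_{j-1}$ and the second constant on $n_{j-1}<i\le n_j$. Let both vanish elsewhere and have squared norm $n_j$. This design is orthogonal with negligible rows. The statistics $\mathbf X_2'\mathbf Y/(\sigma\sqrt{n_j})$ are independent standard normal variables. For large $j$, their squares exceed $1.1\log n_j$ with probability at least $n_j^{-0.6}$, which is not summable. By (6), variable 2 is selected infinitely often.

**The variance estimator.** Suppose that (2)–(4) hold, $\mathbb E(\varepsilon_i^2\mid\mathcal F_{i-1})=\sigma^2$, and $K_n\log n=o(n)$. We show that the residual mean square of the full model converges to $\sigma^2$ a.s.

Since $\int T<\infty$, we have $\sum_iT(i)<\infty$ and $\sum_ii^{-2}\mathbb E(\varepsilon_i^4\mathbb I\{\varepsilon_i^2\le i\})<\infty$. Truncation at $i$, martingale convergence, and Kronecker's lemma then give, a.s.,

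$$n^{-1}\sum_{i\le n}\varepsilon_i^2\to\sigma^2,\qquad\limsup_nn^{-1}\sum_{i\le n}\varepsilon_i^2\mathbb I\{\varepsilon_i^2>t\}\le\omega(t).$$

Split $\varepsilon_i$ at $\varepsilon_i^2=t$ into two conditionally centered parts. The unbounded part has squared norm at most $(4\omega(t)+o(1))n$. Apply Azuma's inequality to each vector of an orthonormal basis of the column space of $\mathbf X$. This shows that the projection of the bounded part has squared norm $O(K_n\log n)$ a.s. Letting $t\to\infty$ completes the argument.

**The entries of Table 1.** For the first three rows, Markov's inequality bounds $T(r)$ by a multiple of $r^{-2}$, $r^{-p/2}$, and $r^{-1}(\log r)^{-c}$, respectively. These orders are attained by symmetric laws with mass of that order at $\pm\sqrt{2r}$ and the remaining mass at two bounded points. Substitution in (4) gives the stated conditions.

For the fourth row, $\Theta(2^j)\le\sum_{l\ge j}2^{l+1}T(2^l)$. Summing over $j$ shows that $\mathbb E\varepsilon^2\log^+|\varepsilon|<\infty$ implies (4) for constant $\kappa$. Conversely, let $r_l=\exp(2^l)$, and take a symmetric law with $\mathbb P\{\varepsilon^2=r_l\}=2^{-l}/r_l$ for $l\ge1$ and the remaining mass at zero. It has variance one and satisfies the moment condition for every $c<1$. However, $\Theta(t)\ge2^{-l}$ for $t<r_l$, so each interval $[r_{l-1},r_l]$ contributes at least $1/2$ to (4).

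In the last row, $\Theta(t)=tT(t)$ for large $t$. Condition (4) becomes $\int_1^\infty\kappa(t)T(t)\,dt<\infty$, which by doubling is the stated moment condition.
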